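# Limits of Reward-Free Compression for Log-Linear Policy Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $\sigma$-compression replaces an infinite policy space with finitely many of its members, so that every policy is within Rényi divergence $\sigma$ of some member. We ask how many members are needed. Consider a finite environment with $S$ states, $A$ actions and effective horizon $H$, and log-linear policies with $m$ parameters and no norm constraints. We show that, for every $\sigma>1$, there is a compression of size
$$\exp O\Big(m\log\frac{SA}{\min\{\sigma-1,1\}}+m\min\{\log^2S,\ \log\log(eH)\}\Big).$$
We construct environments in which this exponent is necessary up to a constant factor, provided that $S$ is large and $m\sigma^4\le S^{1-\nu}$ for a fixed $\nu>0$. In particular, at very long horizons, varying only the temperature of a Boltzmann policy can require $S^{\Omega(\log S)}$ representatives. For quadratic logits no bound in these quantities exists, but a similar bound holds if the representatives may lie outside the space.

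## 1 INTRODUCTION

In Reinforcement Learning (RL), an agent usually selects its behavior from a parametric family of policies. Many members of the family may visit the environment in nearly the same way. Mutti, Del Col and Restelli (2022) propose to remove this redundancy before any reward is known. They keep finitely many representatives, whose state-action distributions approximate all the others in Rényi divergence. They show that such a *compression* supports policy evaluation and optimization for every reward.

The value of these guarantees depends on the number of representatives, since each must be stored and possibly sampled. Their paper assumes that a finite compression exists and does not bound its size. A Lipschitz argument gives a bound when parameters and features are bounded, but it is polynomial in their norms and in the horizon. One might hope that a space with few parameters always has a small compression. This leads to the following question:

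<p align="center"><i>How many representatives does a space with m parameters need, in the worst environment of a given size?</i></p>

We answer it for log-linear policies, up to a constant in the exponent, when $m$ and $\sigma$ are small relative to the number of states (Section 3). First, we construct hard environments (Section 4). The main construction applies even if the representatives are arbitrary policies that only need to be roughly optimal for every reward. Then, we build a compression of matching size in every finite environment (Section 5). Finally, we show that quadratic logits admit no such bound unless outside representatives are allowed (Section 6). Appendix A contains the proofs.

## 2 PRELIMINARIES

### 2.1 Controlled Markov Processes

A Controlled Markov Process (CMP) has a set $\mathcal S$ of $S\ge2$ states, $A\ge2$ actions, a transition model $P$, an initial distribution $\mu$, and a discount $\gamma\in[0,1)$. Both $S$ and $A$ are finite. The horizon is $H=1/(1-\gamma)$. A policy $\pi$ induces the distribution
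$$d_\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s,\,a_t=a).$$
Its performance under a reward $\mathcal R$ is $J(\pi)=H\sum_{s,a}d_\pi(s,a)\mathcal R(s,a)$. The distributions induced by Markovian policies form a convex polytope $\Omega$ (Puterman, 1994).

### 2.2 Policy Spaces and Compressions

We study spaces of the form $\pi_\theta(a|s)\propto\exp\ell_{sa}(\theta)$ with $\theta\in\mathbb R^m$, and write $d_\theta$ for $d_{\pi_\theta}$. The space has *degree* $\Delta$ if the logits $\ell_{sa}$ are polynomials of degree at most $\Delta$. It is *log-linear* if $\Delta=1$. The constant terms of the logits are called *offsets*.

Let $D_2(p\|q)=\sum_xp(x)^2/q(x)$ be the exponentiated 2-Rényi divergence, with $0/0=0$. It does not increase when the same Markov kernel is applied to $p$ and $q$.

**Definition 2.1 (Mutti et al., 2022).** Let $\sigma>1$. A policy $\pi$ *covers* $\theta$ if $D_2(d_\theta\|d_\pi)\le\sigma$. A *$\sigma$-compression* is a finite subset of the policy space such that every $\theta$ is covered by one of its members.

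We write $K(\sigma)$ for the least size of a $\sigma$-compression. We write $K_{\rm out}(\sigma)\le K(\sigma)$ for the least size when the members may be arbitrary Markovian policies.

### 2.3 Sign Patterns

We use the following result throughout.

**Fact 2.2 (Warren, 1968; Pollack and Roy, 1993).** Any $N\ge1$ real polynomials of degree at most $\Delta\ge1$ in $m$ variables realize at most $(CN\Delta)^m$ sign vectors in $\{-,0,+\}^N$, where $C$ is an absolute constant.

## 3 THE WORST-CASE SIZE OF A COMPRESSION

Set
$$\varepsilon=\min\{\sigma-1,1\},\qquad \Psi=\log\frac{SA}{\varepsilon}+\min\{\log^2S,\ \log\log(eH)\}.$$

**Theorem 3.1 (Compression Size).**

(a) *There is an absolute constant $C$ such that $\log K(\sigma)\le Cm\Psi$ for every finite CMP, every log-linear space with $m\ge1$ parameters, and every $\sigma>1$.*

(b) *For every $\nu\in(0,1)$ there are $c,S_0>0$ with the following property. Let $S\ge S_0$, $A\ge2$, $\gamma\in[0,1)$, $m\ge1$ and $\sigma>1$ satisfy $m\sigma^4\le S^{1-\nu}$. Then some CMP and log-linear space with these parameters have $\log K(\sigma)\ge cm\Psi$.*

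Part (a) removes the feasibility assumption of Mutti et al. for log-linear spaces in finite CMPs. For fixed $m$, $A$ and $\sigma$, the worst-case size has three regimes.

| Horizon | Worst-case size |
|---|---|
| $\log H\le S$ | $S^{\Theta(m)}$ |
| $S\le\log H\le S^{\log S}$ | $(\log H)^{\Theta(m)}$ |
| $\log H\ge S^{\log S}$ | $S^{\Theta(m\log S)}$ |

Thus the size stays polynomial even at exponentially long horizons. The dependence on the horizon can be removed entirely, but only at a quasi-polynomial cost.

## 4 ENVIRONMENTS THAT RESIST COMPRESSION

### 4.1 Many Optimal Words from One Parameter

We start from a parametric shortest path problem, written in terms of words. The cost of a letter depends only on its position, its value, and the sum of the earlier letters. A small automaton can therefore evaluate it.

**Lemma 4.1 (Optimal Words).** *Let $k\ge1$ and $B\ge2^k$ be integers, and set $n=2^k-1$ and $M=36B^3$. There are tables $\alpha_j(b,r),\beta_j(b,r)\in[0,2M^k]$, a set $\Lambda\subset[0,1]$ of size $B^k$, and distinct words $w^\lambda\in\{0,\dots,B-1\}^n$ for $\lambda\in\Lambda$, such that the cost*
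$$C(w;\lambda)=\sum_{j=1}^n\big[\alpha_j(b_j,w_j)+\lambda\beta_j(b_j,w_j)\big],\qquad b_j=\sum_{i<j}w_i,$$
*satisfies $C(w;\lambda)\ge C(w^\lambda;\lambda)+1/4$ for all $\lambda\in\Lambda$ and $w\ne w^\lambda$.*

The recursion behind the lemma adapts those of Carstensen (1983) and Mulmuley and Shah (2001). In the version given by Gajjar and Radhakrishnan (2019), the coefficients are bounded by $B^{O(k^2)}$. Ours are $B^{O(k)}$, which is polynomial in the number of optimal words. This improvement is needed to match the upper bound at intermediate horizons.

### 4.2 From Words to State-Action Distributions

In our CMP the agent tries to spell a random word and starts over whenever it fails. The first word it completes is almost always the cheapest one. The CMP then stores a fingerprint of that word in an absorbing state. Different optimal words thus give nearly disjoint distributions.

**Theorem 4.2 (Long-Horizon Lower Bound).** *Let $k,m\ge1$ and $B\ge\max\{2^k,36\}$ be integers, let $\sigma>1$, and suppose $\log H\ge B^{4k+4}$. There are a two-action CMP with at most $2^{18}m\sigma^4B^6$ states and a log-linear space with $m$ parameters and no offsets, such that a set of arbitrary policies has at least*
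$$\big(B^k/(128\sigma)\big)^{m/3}$$
*members if it satisfies either of these conditions:*

(i) *every $\theta$ is covered by a member;*

(ii) *for every reward with values in $[0,1]$, some member $\pi$ has $J(\pi)\ge\sup_\theta J(\pi_\theta)-0.4H$.*

For $m=1$, the policies used in the proof are $\pi_\theta(a|s)\propto e^{\theta Q(s,a)}$, with a fixed score $Q$ and an inverse temperature $\theta\ge0$. Taking $B=2^k$ shows that this family needs $S^{\Omega(\log S)}$ representatives for every fixed $\sigma$. By (ii), changing the divergence cannot avoid this cost while preserving a policy optimization guarantee.

A contextual bandit supplies the first term of $\Psi$.

**Proposition 4.3 (Lower Bound at Every Horizon).** *For all $S\ge m$, $A$, $\gamma$ and $\sigma>1$, some CMP and log-linear space with offsets satisfy*
$$K(\sigma)\ge\max\big\{\big(\lfloor S/m\rfloor(A-1)\big)^m,\ (4S\varepsilon)^{-m/2}\big\}.$$

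### 4.3 A Consequence for the Compression Algorithm

The algorithm of Mutti et al. adds representatives, with distributions $q_1,\dots,q_K$, until a linear program certifies that
$$\max_{\omega\in\Omega}\ \min_{j\le K}\ \sum_{s,a}\frac{\omega(s,a)}{\sqrt{q_j(s,a)}}\le\sqrt\sigma. \tag{1}$$
The sum is over reachable pairs. We take the objective from the proof of their cover guarantee and the constraints from their Appendix B.2.

**Proposition 4.4 (Stopping Rule).** *If (1) holds, then $K_{\rm out}(\sigma)=1$.*

Hence the algorithm never stops on the instances of Theorem 4.2 with $B^k>128\sigma$, although Theorem 3.1 shows that a compression exists.

## 5 A COMPRESSION OF MATCHING SIZE

### 5.1 Policies as Distributions over Trees

Form a directed multigraph on $\mathcal S\cup\{\rho\}$, where $\rho$ is a new root. Each pair $(s,a)$ contributes:

- an edge $s\to\rho$ of weight $1-\gamma$;
- an edge $s\to s'$ of weight $\gamma P(s'|s,a)$, for every $s'\neq s$ for which this weight is positive.

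An edge $e$ of weight $w_e$ contributed by $(s,a)$ has cost $c_e(\theta)=-\ell_{sa}(\theta)-\log w_e$.

A *tree* $T$ selects one edge out of each state and has no cycle. There are at most $(SA)^S$ trees. The actions on the edges of $T$ define a deterministic policy $\pi_T$. Let $c_T=\sum_{e\in T}c_e$, and let $g_\theta(T)\propto e^{-c_T(\theta)}$ be a probability distribution on trees.

**Lemma 5.1 (Tree Mixture).** *For every $\theta$, $d_\theta=\sum_Tg_\theta(T)d_{\pi_T}$. Consequently $D_2(d_\theta\|d_\eta)\le D_2(g_\theta\|g_\eta)$.*

### 5.2 Charts of the Parameter Space

There are exponentially many trees, but locally their costs are nonnegative combinations of a few nonnegative quantities. Recall that a family of sets is *laminar* if any two members are nested or disjoint.

**Definition 5.2 (Chart).** A *chart* consists of a laminar family $\mathcal L$ of nonempty subsets of $\mathcal S$ containing all singletons, an affine function $y_U$ of the logits for each $U\in\mathcal L$, and a tree $T^*$. Its *coordinates* $z(\theta)$ are the reduced costs
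$$\hat c_e=c_e-\sum_{U\in\mathcal L:\ e\text{ leaves }U}y_U,$$
together with the $y_U$ for $|U|\ge2$. Put $x_T=c_T-\sum_Uy_U$. The *domain with slack $\Gamma$* is $\{\theta: z(\theta)\ge0,\ x_{T^*}(\theta)\le\Gamma\}$.

A chart has at most $2S^2A$ coordinates. If $n_T(U)\ge1$ denotes the number of edges of $T$ leaving $U$, then
$$x_T=\sum_{e\in T}\hat c_e+\sum_{|U|\ge2}\big(n_T(U)-1\big)y_U. \tag{2}$$
The coefficients in (2) are nonnegative integers with sum at most $S+(S-1)^2\le S^2$.

**Lemma 5.3 (Number of Charts).** *For a space of degree $\Delta$, the set $\mathbb R^m$ is covered by the domains of*

(a) *$(SA\Delta)^{O(m)}$ charts with slack $S\log H$, and also by the domains of*

(b) *$(SA\Delta)^{O(m)}(S\Delta)^{O(m\log S)}$ charts with slack $0$.*

### 5.3 Covering a Chart

A grid on the small coordinates controls the likely trees. This is not enough for $D_2$, because a representative must not make a rare event far rarer. We therefore also require its large coordinates to be at most $3/2$ times those of the target.

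**Lemma 5.4 (Covering a Chart).** *In a log-linear space, the domain of a chart with slack $\Gamma\ge0$ is covered by $(SA(1+\Gamma)/\varepsilon)^{O(m)}$ of its own policies.*

Multiplying this count by either count in Lemma 5.3 proves Theorem 3.1(a).

## 6 BEYOND LOG-LINEAR POLICIES

Theorem 3.1(a) already fails for a rank-one update of the logits of a reference policy.

**Proposition 6.1 (Quadratic Logits).** *For all $\sigma>1$, $\gamma$ and $N$, there is a space of degree two with four parameters, on a CMP with two states and three actions, such that $K(\sigma)\ge N$.*

The obstruction comes from requiring the representatives to belong to the space.

**Theorem 6.2 (Outside Representatives).** *In every finite CMP, every space of degree $\Delta$ with $m$ parameters satisfies*
$$\log K_{\rm out}(\sigma)=O(m\Psi+m\log S\log\Delta).$$

## 7 DISCUSSION AND CONCLUSION

We determined the worst-case size of a compression of log-linear policies, up to a constant in the exponent, for large $S$ and $m\sigma^4\le S^{1-\nu}$. The lower bound limits every compression algorithm, regardless of its running time.

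### 7.1 Related Works

The problem is due to Mutti et al. (2022). Molaei et al. (2024) study its statistical side, and Fraschini et al. (2026) learn latent policy representations by matching occupancies.

Covers of log-linear classes in RL typically assume bounded parameters (e.g., Lin et al., 2026, Lemma 6.1). The closest norm-free result we know is the ratio cover theorem of Compton et al. (2026). Applied to $\Omega$, it gives $K_{\rm out}(\sigma)\le2^{O(SA)}$ once $\sigma$ exceeds an absolute constant. It does not exploit a small $m$, and its representatives need not lie in a given nonconvex space.

The order $n^{\Theta(\log n)}$ is classical for parametric shortest paths (Gusfield, 1980; Carstensen, 1983). Our lower bound adds smaller coefficients and a conversion of distinct paths into separated distributions, using standard polynomial fingerprints.

The upper bound also builds on known tools. Lemma 5.1 combines the matrix-tree theorem with determinant expansions used by Attia and Oliu-Barton (2019) and Müller and Montúfar (2022). Trees play a similar role in Freidlin and Wentzell (1984). The variables $y_U$ are the arborescence duals of Edmonds (1967) and Fulkerson (1974). In Lemma 5.3(b), merging clusters along shortest paths follows Lovász (1985), and counting parameter regions through parallel rounds follows Mulmuley (1999). We carry one distance table across all merging stages, which saves a factor $\log S$ in the exponent over recomputing it.

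### 7.2 Limitations and Future Directions

The superpolynomial lower bound needs extremely long horizons, and Theorem 3.1(a) shows that this is unavoidable. Proposition 4.3 uses offsets and representatives inside the space. We do not determine the constants in the exponent or the worst case when $m$ is close to $S$. Our bounds concern size only. Computing a compression close to the smallest one for a given CMP is a separate question.

## A Proofs

### A.1 Proofs of Section 4

**Proof of Lemma 4.1.** Put $W=B^2$, so that $M=36BW$. For $|\xi|\le1/(4W)$, we define a cost $C_j^\xi(b,\cdot)$ on words of length $2^j-1$. Start from $C_0^\xi(b,\emptyset)=\xi b\lambda$. For a word $w\,r\,w'$ with middle letter $r$, let $b'$ be $b$ plus the sum of the letters of $w$, and set
$$C_j^\xi(b,w\,r\,w')=M\,C_{j-1}^{\xi'}(b,w)+r^2-\xi b'r+M\,C_{j-1}^{\xi''}(b'+r,w'). \tag{3}$$
Here $\xi'=4B(2+\xi)/M$ and $\xi''=-8B/M$. Both have absolute value at most $1/(4W)$.

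Given digits $\delta_1,\dots,\delta_k\in\{0,\dots,B-1\}$, let
$$t_j=\sum_{i>j}\delta_i(4B)^{j-i}\in[0,1/4),\qquad\lambda=t_0.$$
Then $4Bt_{j-1}=\delta_j+t_j$. These $B^k$ values of $\lambda$ form $\Lambda$. Define $w^{(0)}=\emptyset$ and $w^{(j)}=w^{(j-1)}\delta_jw^{(j-1)}$. The words $w^\lambda=w^{(k)}$ are distinct, because each digit appears at a fixed position.

We claim that, for $0\le b\le W-(2^j-1)B$:

- $C_j^\xi(b,w^{(j)})=\text{const}+\xi bt_j$, with a constant independent of $b$;
- every other word costs at least $1/4$ more.

This is immediate for $j=0$. For $j\ge1$, both recursive calls in (3) lie in the range of the induction hypothesis.

For fixed $w$ and $r$, the best suffix is $w'=w^{(j-1)}$, with margin $M/4$. With this suffix, the last three terms of (3) equal a constant plus
$$\varphi(b',r)=r^2-\xi b'r-2(b'+r)(\delta_j+t_j).$$
As a function of $r$, this is a monic quadratic with vertex $\delta_j+t_j+\xi b'/2$. The vertex is within $3/8$ of $\delta_j$. So the best letter is $r=\delta_j$, with margin at least $1/4$.

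The function $\varphi(b',\delta_j)$ is affine in $b'$. Its slope is $-\xi\delta_j-2(\delta_j+t_j)$, which has absolute value at most $3B$. Replacing the prefix $w^{(j-1)}$ by another word therefore lowers $\varphi$ by at most $3BW$. It raises the first term of (3) by at least $M/4=9BW$. This proves the margin.

On the optimal word, the coefficient of $b$ is
$$(2+\xi)(\delta_j+t_j)-\xi\delta_j-2(\delta_j+t_j)=\xi t_j,$$
which completes the induction.

Now unroll $C_k^0(0,w)$. Each letter $r$ contributes $M^{k-j}(r^2-\xi br)$, where $b$ is the sum of the earlier letters, and $j\ge1$ and $\xi$ depend only on the position. Each prefix with sum $b$ contributes $M^k\xi b\lambda$, where $\xi$ depends only on its length. The empty prefix contributes zero. Charge each other prefix to its last letter. This gives tables with entries in $[-M^k,M^k]$. Adding $M^k$ to all entries changes the cost of every word equally. ∎

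**Proof of Theorem 4.2.** Use the notation of Lemma 4.1. Let $q=8\lceil\sigma\rceil\le16\sigma$, choose a prime $p\in[q^2B,2q^2B]$, and put $\kappa=4(n+3)\log(2B)$.

*The CMP.* There is a component for each $(i,x)\in\{1,\dots,m\}\times\mathbb F_p$. The initial component is uniform and is never left. A component has an absorbing state for each $h\in\mathbb F_p$. Its other states $(j,b,r,h)$ record a position, a prefix sum, a letter and a fingerprint.

An *attempt* starts at $(1,0,r,0)$ with $r$ uniform, and the process begins with an attempt. At $(j,b,r,h)$ there are two actions.

- *Quit* has logit $0$ and starts a new attempt.
- *Go* has logit $-\theta_i\beta_j(b,r)$. With probability $e^{-\kappa\alpha_j(b,r)}$ it moves to $(j+1,b+r,r',hx+r)$ with $r'$ uniform, or to the absorbing state $hx+r$ if $j=n$. Otherwise it starts a new attempt.

Logits at absorbing states are zero. There are at most $mp^2B^4\le2^{18}m\sigma^4B^6$ reachable states.

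Completing a word $w$ leads to the absorbing state $f_w(x)=\sum_jw_jx^{n-j}$. Let $E_i(\lambda)$ be the set containing the state $f_{w^\lambda}(x)$ of component $(i,x)$ for every $x$.

*The targets.* Take $\theta=\kappa(\lambda_1,\dots,\lambda_m)$ with each $\lambda_i\in\Lambda$. Since $e^{-u}/2\le1/(1+e^u)\le e^{-u}$ for $u\ge0$, an attempt in component $(i,x)$ completes $w$ with probability between
$$(2B)^{-n}e^{-\kappa C(w;\lambda_i)}\quad\text{and}\quad B^{-n}e^{-\kappa C(w;\lambda_i)}.$$
Attempts are independent. So the first completed word differs from $w^{\lambda_i}$ with probability at most $(2B)^ne^{-\kappa/4}\le1/64$.

An attempt lasts at most $n$ steps, and $C(w;\lambda_i)\le4nM^k$. Hence the absorption time $\tau$ satisfies $\mathbb E\tau\le n(2B)^n\exp(4\kappa nM^k)$. Since $B\ge36$ and $M\le B^4$,
$$\log(16\,\mathbb E\tau)\le17B^{4k+3}\le\log H.$$
The normalized discounted time spent after absorption is $\gamma^\tau\ge1-\tau/H$. Therefore
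$$m\,d_\theta(E_i(\lambda_i))\ge1-\tfrac1{64}-\tfrac1{16}\ge0.9. \tag{4}$$

*One policy serves few targets.* Fix any policy $\pi$, and let $v_i(\lambda)=m\,d_\pi(E_i(\lambda))$. On the components with index $i$, the measure $m\,d_\pi$ is a probability measure giving mass $1/p$ to each component.

Distinct words give distinct polynomials of degree less than $B$. So for $\lambda\ne\lambda'$, the set $E_i(\lambda)\cap E_i(\lambda')$ has mass at most $B/p$. Call $\lambda$ *heavy for $i$* if $v_i(\lambda)\ge2/q$. There are fewer than $q$ heavy values. Otherwise the union of $q$ of their sets would have mass at least $2-\binom q2B/p>1$.

Under (i), each target has a member $\pi$ that covers it. By (4) and data processing,
$$\frac{0.81}{m}\sum_i\frac1{v_i(\lambda_i)}\le\sigma.$$
Under (ii), take the indicator of $\bigcup_iE_i(\lambda_i)$ as the reward. By (4), some member has
$$\frac1m\sum_iv_i(\lambda_i)\ge\frac12.$$
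Since $2/q\le1/(4\sigma)\le1/4$, either inequality forces $\lambda_i$ to be heavy for at least $m/3$ indices $i$.

We may assume $q\le B^k$, as the theorem is trivial otherwise. For a fixed $\pi$, a union bound over sets of indices shows that the fraction of such targets is at most
$$2^m(q/B^k)^{m/3}\le(128\sigma/B^k)^{m/3}.$$
Every target must be served by some member, which gives the bound. ∎

**Proof of Proposition 4.3.** Let $n=\lfloor S/m\rfloor$ and $M=3\log(A^2S\sigma)$. Start uniformly on absorbing states $(i,j)$ with $1\le i\le m$ and $0\le j<n$. Any remaining states are unreachable. At $(i,j)$, give action $0$ logit zero, and let
$$\ell_{(i,j),a}-\ell_{(i,j),a-1}=\theta_i-M\big(j(A-1)+a\big),\qquad1\le a<A.$$

Take a target with every $\theta_i\in M\cdot\{1,\dots,n(A-1)\}$. For each $i$, there is a state $(i,j)$ at which two consecutive actions tie for the largest logit. Both have probability at least $1/A$. A policy $\pi_\eta$ covering $\theta$ must give each of them probability at least $1/(A^2S\sigma)$. Their log-ratio under $\pi_\eta$ is $\eta_i-\theta_i$, so $|\eta_i-\theta_i|\le M/3$. Thus $\pi_\eta$ covers at most one target, which gives the first bound.

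The second bound is trivial for $\sigma>2$. For $\sigma\le2$, the identity $D_2(p\|q)-1=\sum(p-q)^2/q$ shows that covering requires
$$|\pi_\theta(0|s)-\pi_\eta(0|s)|\le\sqrt{S\varepsilon}$$
at each of the states $s=(i,0)$. These $m$ probabilities range over $(0,1)^m$. A representative accounts for volume at most $(4S\varepsilon)^{m/2}$. ∎

**Proof of Proposition 4.4.** By the minimax theorem, (1) gives convex weights $t_j$ such that $\sum_jt_j\sum_{s,a}\omega/\sqrt{q_j}\le\sqrt\sigma$ for all $\omega\in\Omega$. Let $\bar q=\sum_jt_jq_j\in\Omega$. By convexity of $u\mapsto u^{-1/2}$,
$$D_2(\omega\|\bar q)\le\Big(\sum_{s,a}\frac{\omega}{\sqrt{\bar q}}\Big)^2\le\sigma.$$
So a policy inducing $\bar q$ covers the whole space. ∎

**Proof of Theorem 3.1(b).** We have $\lfloor S/m\rfloor\ge S^\nu/2$. For large $S$, a convex combination of the logarithms of the two bounds in Proposition 4.3 gives $\log K(\sigma)=\Omega_\nu(m\log(SA/\varepsilon))$. This suffices if $\log H<S^8$, since the second term of $\Psi$ is then $O(\log S)$.

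Otherwise, apply Theorem 4.2 with
$$B=\lfloor S^{\nu/7}\rfloor,\qquad k=\Big\lfloor\min\Big\{\log_2B,\ \frac{\log\log H}{4\log B}-1\Big\}\Big\rfloor.$$
For large $S$, its hypotheses hold, the CMP has at most $S$ states, and $B^k\ge S\ge(128\sigma)^2$. Hence
$$\log K(\sigma)\ge\frac m6\,k\log B=\Omega_\nu\big(m\min\{\log^2S,\log\log(eH)\}\big).$$
To reach exactly $S$ states, add unreachable ones. To reach $A$ actions, replace *quit* by $A-1$ copies with logit $-\log(A-1)$. The state distributions of the targets are unchanged, so the proof still applies. The better of the two examples gives the claim. ∎

### A.2 Proofs of Section 5

**Proof of Lemma 5.1.** Let $N_\pi=I-\gamma P_\pi$, where $P_\pi$ is the state transition matrix. Row $s$ of $N_\pi$ is $\sum_a\pi(a|s)(e_s-\gamma P(\cdot|s,a))$, which is linear in $\pi(\cdot|s)$.

By Cramer's rule, $d_\pi(s,a)\det N_\pi$ equals $\pi(a|s)$ times the determinant of $N_\pi$ with row $s$ replaced by $(1-\gamma)\mu$. So both $\det N_\pi$ and $d_\pi\det N_\pi$ are linear in the action distribution at each state separately. Expanding over deterministic policies $\bar\pi$ shows that $d_\pi$ is the average of the $d_{\bar\pi}$, with weights proportional to
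$$\det N_{\bar\pi}\prod_s\pi(\bar\pi(s)|s).$$

The matrix $N_{\bar\pi}$ is the weighted Laplacian of the edges using the actions of $\bar\pi$, with the row and column of $\rho$ removed. The directed matrix-tree theorem gives
$$\det N_{\bar\pi}=\sum_{T:\ \pi_T=\bar\pi}\ \prod_{e\in T}w_e.$$
For $\pi=\pi_\theta$, the softmax normalizers do not depend on $\bar\pi$ and cancel. This proves the identity. The inequality follows by data processing. ∎

**Proof of Lemma 5.3(a).** Given $\theta$, choose an action $a_s$ of largest logit at each state. By Fact 2.2, a fixed tie-breaking rule produces $(SA\Delta)^{O(m)}$ such choices. Let $\mathcal L$ consist of the singletons, with $y_{\{s\}}=-\ell_{sa_s}$. Let $T^*$ consist of the edges $s\to\rho$ with actions $a_s$. All reduced costs are nonnegative at $\theta$ because $w_e\le1$, and $x_{T^*}=S\log H$. ∎

**Proof of Lemma 5.3(b).** We give a deterministic procedure that takes $\theta$ and returns a chart whose domain with slack $0$ contains $\theta$. It accesses $\theta$ only through *rounds* of comparisons. A round sorts a list of affine functions of the logits, and the list is determined by the outcomes of earlier rounds. Ties are recorded, and choices among tied items follow a fixed order.

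The first round sorts the at most $S^2A$ edge costs. It is followed by $O(\log S)$ rounds, each sorting $O(S^3)$ quantities. Applying Fact 2.2 to the pairwise differences in each round then gives the stated number of charts.

*Step 1: initialization.* Keep one cheapest edge for each ordered pair of vertices. A discarded edge always has reduced cost at least that of the retained one. Let $\mathcal L$ consist of the singletons, and let $y_{\{s\}}$ be the least cost of an edge leaving $s$.

Call an edge *tight* if its reduced cost is zero. The *blocks* are the maximal members of $\mathcal L$, together with $\{\rho\}$. We also keep a partition of the vertices into *clusters*, each with a center. Initially the clusters are singletons. At the start of stage $t=0,1,\dots$, the following hold.

- **(I1)** All coordinates are nonnegative, $\mathcal L$ is laminar, and each $U\in\mathcal L$ is strongly connected by tight edges inside $U$.
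- **(I2)** Each cluster is a union of blocks, and each vertex has a tight path to its center. The cluster containing $\rho$ has center $\rho$. Every other cluster has at least $2^t$ vertices.

*Step 2: one stage.* A cluster $X$ is *active* if $\rho\notin X$ and $|X|<2^{t+1}$. We process all active clusters simultaneously.

Let $r$ be the center of an active cluster $X$. Let $f(v)$ be the reduced-cost distance from $r$ to $v$, and let $R=\min_{v\notin X}f(v)$. This is finite because $r$ has an edge to $\rho$. Add each distinct ball $U=\{f\le\tau\}$ with $0\le\tau<R$ to $\mathcal L$, starting from $y_U=0$ if it is new. Raise $y_U$ by the length of the interval of radii that give this ball.

With $\bar f=\min\{f,R\}$, the update lowers the reduced cost of an edge $u\to v$ by $(\bar f(v)-\bar f(u))_+$. It affects only edges with tail in $Z=\{f<R\}\subseteq X$, so different clusters affect different edges. The triangle inequality keeps reduced costs nonnegative, and hence tight edges stay tight. Every shortest path from $r$ of length at most $R$ becomes tight.

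No previously tight edge leaves a ball. A ball therefore contains every old member of $\mathcal L$ that it meets, as well as a tight path from each of its vertices to $r$. It also contains the shortest paths from $r$ to its vertices. Thus (I1) is preserved. If $R>0$, then $Z$ is now a block, and we say it was *formed in stage $t$*, even if it was already a block.

Let $X$ point to another cluster containing a vertex at distance $R$. The center of $X$ now has a tight path to the center of that cluster. Merge each weakly connected component of the pointer graph. Since out-degrees are at most one, each component has a cluster reachable from all the others. Use its center as the new center. In the component containing $\rho$, this must be the cluster of $\rho$, which has no pointer. Every active cluster merges with another cluster, so (I2) is preserved.

*Step 3: the final tree.* After $\lfloor\log_2S\rfloor+1$ stages, only the cluster of $\rho$ remains. One more round identifies the tight edges. Choose a tree of tight edges on the blocks, directed toward $\rho$.

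Then descend through $\mathcal L$. Suppose the edge leaving a nonsingleton $U$ has been chosen. By (I1), we can join the maximal members of $\mathcal L$ strictly inside $U$ by a tree of tight edges, directed toward the member containing the tail of that edge. The resulting tree $T^*$ is tight and leaves each $U\in\mathcal L$ exactly once. By (2), $x_{T^*}(\theta)=0$.

*Step 4: a table of distances.* It remains to carry out each stage in a constant number of rounds. Let $G_t$ be the graph at the start of stage $t$, with blocks contracted and reduced costs as lengths. By (I1), contraction preserves distances.

Give each initial block *load* $1$, and each block formed in stage $i$ load $4^{i+1}$. The load of a path is the sum of the loads of the blocks that its edges leave. A simple path in $G_t$ is *light* if its load is at most $8\cdot4^t$. We maintain a table $\Phi_t$, with zero diagonal and possibly infinite entries, such that
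$$\operatorname{dist}_{G_t}(U,V)\le\Phi_t(U,V)\le\text{the length of every light path from }U\text{ to }V. \tag{5}$$
For $\Phi_0$, square the length matrix with zero diagonal three times in the min-plus sense. Each squaring is one round.

An active cluster $X$ at stage $t$ contains at most $2^{t+1-i}$ blocks formed in stage $i$. Indeed, these come from disjoint stage-$i$ clusters inside $X$, each of size at least $2^i$. The total load of the blocks in $X$ is therefore at most
$$2^{t+1}+\sum_{i<t}2^{t+1-i}4^{i+1}\le8\cdot4^t.$$
Thus simple shortest paths from $r$ of length less than $R$ are light. So is a shortest simple path from $r$ to the complement of $X$, stopped at its first exit. Identifying $r$ with its block, (5) gives
$$R=\min_{V\not\subseteq X}\Phi_t(r,V),\qquad\bar f=\min\{\Phi_t(r,\cdot),R\}.$$
One round sorting $\Phi_t$ determines all balls, increments and pointers.

*Step 5: updating the table.* For distinct blocks $U,V$ of $G_{t+1}$, let $F(U,V)$ be the minimum of

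- the new reduced costs of the edges from $U$ to $V$, and
- the entries $\Phi_t(U',V')$ with $U'\subseteq U$ and $V'\subseteq V$.

Put $F(U,U)=0$. Obtain $\Phi_{t+1}$ by squaring $F$ five times. This takes six rounds in all. The first inequality in (5) persists, since distances have not increased.

For the second, consider a light path in $G_{t+1}$. Its load is at most $32\cdot4^t$, so at most eight of its edges leave blocks formed in stage $t$. Removing them leaves at most nine subpaths. Their edges have unchanged lengths and leave old blocks of load at most $4^t$. Each subpath is a simple path in $G_t$, once its last block is replaced by the old block that it enters.

Cut these subpaths greedily into light paths of $G_t$. Every piece that is not the last of its subpath has load above $7\cdot4^t$, so there are at most four such pieces overall. The original path is now split into at most $8+9+4\le32$ pieces. Each has length at least the corresponding entry of $F$. This proves (5) for $t+1$. ∎

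The next lemma provides the multiplicative control needed for rare events.

**Lemma A.1 (Approximation from Below).** *Let $Q\subseteq\mathbb R^m$ be a polyhedron defined by $N$ weak inequalities. Let $z$ be an affine map that is coordinatewise nonnegative on $Q$. There is $Y\subseteq Q$ with $|Y|\le4(8N+8)^m$ such that every $\theta\in Q$ has some $\eta\in Y$ with $z(\eta)\le\frac32z(\theta)$.*

*Proof.* Fix a point $v(Q')$ in each nonempty face $Q'$ of $Q$, including $Q$ itself. Given $\theta\ne v(Q)$, follow the ray from $v(Q)$ through $\theta$.

If the ray stays in $Q$, then $z$ is nondecreasing along it, because $z$ is affine and nonnegative there. In that case $z(\theta)\ge z(v(Q))$, which also holds when $\theta=v(Q)$. Otherwise, $\theta$ is a convex combination of $v(Q)$ and the exit point. The exit point lies in a proper face obtained by making one inequality tight, and we repeat the argument in that face.

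This produces a chain $Q=Q_0\supset\dots\supset Q_j$ with $j\le m$, and convex weights $t_i$, such that
$$z(\theta)\ge\sum_it_i\,z(v(Q_i)).$$
There are at most $(N+1)^m$ possible chains.

Put $n=2(m+1)$. Since $\sum_i\lfloor\frac32nt_i\rfloor\ge n$, there are integers $0\le n_i\le\frac32nt_i$ with sum $n$. The point $\eta=\sum_in_iv(Q_i)/n$ has the required property. Each chain gives at most $\binom{3m+2}{m}\le4\cdot8^m$ such points. ∎

**Proof of Lemma 5.4.** Let $h=\sqrt\varepsilon/(2S^2)$. Let $L$ be the least multiple of $h$ with
$$L\ge2\Gamma+2\log\big(6(SA)^S/\varepsilon\big).$$
Split the range of each coordinate into closed intervals of length $h$ up to $L$, followed by $[L,\infty)$. A *cell* is the part of the domain in which each coordinate lies in a prescribed interval. By Fact 2.2, the domain is covered by $(SA(1+\Gamma)/\varepsilon)^{O(m)}$ cells.

Each cell is a polyhedron with $O(S^2A)$ inequalities. Apply Lemma A.1 to each one. The total number of points is as claimed. It remains to show that $\pi_\eta$ covers $\theta$ when both lie in one cell and $z(\eta)\le\frac32z(\theta)$.

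Put $u_T=x_T(\eta)-x_T(\theta)$. Call $T$ *far* if (2) gives a positive coefficient to a coordinate assigned to $[L,\infty)$, and *near* otherwise. For a near tree, $|u_T|\le S^2h=\sqrt\varepsilon/2$. Hence $\cosh u_T\le1+\varepsilon/6$.

For a far tree, both $x_T(\theta)$ and $x_T(\eta)$ are at least $L$, and $u_T\le x_T(\theta)/2$. Comparison with $T^*$ gives $g_\theta(T)\le e^{\Gamma-x_T(\theta)}$. Therefore
$$g_\theta(T)e^{u_T}\le e^{\Gamma-L/2},\qquad g_\theta(T)e^{-u_T}\le e^{\Gamma-L}.$$
The far trees thus contribute at most $(SA)^Se^{\Gamma-L/2}\le\varepsilon/6$ to $\mathbb E\cosh u_T$, where $T\sim g_\theta$.

Since $g_\eta(T)\propto g_\theta(T)e^{-u_T}$,
$$D_2(g_\theta\|g_\eta)=\mathbb Ee^{u_T}\,\mathbb Ee^{-u_T}\le(\mathbb E\cosh u_T)^2\le(1+\varepsilon/3)^2\le\sigma.$$
Lemma 5.1 completes the proof. ∎

### A.3 Proofs of Section 6

**Proof of Proposition 6.1.** Take absorbing states $1,2$ with a uniform initial distribution, and actions $0,1,2$. Put $c=\log(18\sigma)$ and $M=4c\cdot40^N$. With parameters $(u_1,u_2,v_1,v_2)$, let
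$$\ell_{s0}=0,\qquad\ell_{sa}=u_sv_a+M\mathbf 1\{s=a\}\quad(a=1,2).$$
For $t\in\{40,\dots,40^N\}$, consider the target $\theta=(1,1/t,-M,-Mt)$. It has $\ell_{12}=-Mt$ and $\ell_{21}=-M/t$. Its other logits are zero.

Suppose $\pi_\eta$ covers this target, where $\eta=(u_1,u_2,v_1,v_2)$. Then
$$\pi_\eta(a|s)\ge\frac{\pi_\theta(a|s)^2}{2\sigma}\ge e^{2\ell_{sa}(\theta)-c}.$$
We also have $\pi_\eta(a|s)\le e^{\ell_{sa}(\eta)}$ and $\pi_\eta(0|s)\le e^{-\ell_{sa}(\eta)}$. Together these give
$$2\ell_{sa}(\theta)-c\le\ell_{sa}(\eta)\le c.$$

In particular, $u_1v_1$ and $u_2v_2$ are at most $-M/2$, so $(u_1v_2)(u_2v_1)\ge M^2/4>c^2$. Both factors are at most $c$, so both are negative. The lower bounds now give $|u_1v_2|\le3Mt$ and $|u_2v_1|\le3M/t$. Hence $|u_1v_2|\in[Mt/12,3Mt]$. These intervals are disjoint for the $N$ targets. ∎

**Proof of Theorem 6.2.** Let $n=SA$ and $\zeta=(\varepsilon/(8n))^2$. Take either family of charts from Lemma 5.3. Form the cells from the proof of Lemma 5.4 with $\zeta^2$ in place of $\varepsilon$, and choose any point $\eta$ in each nonempty cell. By Fact 2.2, the better family gives $\exp O(m\Psi+m\log S\log\Delta)$ points.

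Let $\theta$ share a cell with $\eta$. The far trees have mass at most $\zeta^2/6$ under both $g_\theta$ and $g_\eta$. Conditioned on the near trees, the two distributions have ratio in $[e^{-\zeta},e^\zeta]$. By Lemma 5.1,
$$\|d_\theta-d_\eta\|_1\le\|g_\theta-g_\eta\|_1\le\tfrac23\zeta^2+e^\zeta-1\le3\zeta.$$

For each $(s,a)$, choose a member of $\Omega$ maximizing that coordinate. Let $\bar\omega$ be the average of these $n$ members. Then $\omega\le n\bar\omega$ for every $\omega\in\Omega$.

Set $\tau=\sqrt\zeta$ and $q=(1-\tau)d_\eta+\tau\bar\omega\in\Omega$. Using $q\ge\tau\bar\omega$,
$$D_2(d_\theta\|q)-1\le\frac2\tau\sum_{s,a}\frac{(d_\theta-d_\eta)^2}{\bar\omega}+2\tau\sum_{s,a}\frac{(d_\theta-\bar\omega)^2}{\bar\omega}\le\frac{6n\zeta}{\tau}+2n\tau=\varepsilon.$$
A Markovian policy inducing $q$ therefore covers the whole cell. ∎
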